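\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheoremstyle{sc}{}{}{\itshape}{}{\scshape}{:}{1em}{}
\newtheoremstyle{scr}{}{}{}{}{\scshape}{:}{1em}{}
\theoremstyle{sc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{scr}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\proofname}{\normalfont\scshape Proof}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\sc #1}\quad}
\newcommand{\pn}{\partial_{\bf n}}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\WW}{\mathcal W}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\EE}{\mathcal E}
\newcommand{\OO}{\mathcal O}
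\newcommand{\LL}{\mathcal L}
\newcommand{\bA}{\mathbb A}
\newcommand{\fa}{\mathfrak a}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Exact boundary control to homogeneous states of a nonstandard Cahn--Hilliard system with dynamic boundary condition and double obstacle inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{center}\vspace{-12mm}
{\small{\bf Key words:} exact controllability; parabolic obstacle problems;\\ dynamic boundary conditions; coupled parabolic systems; complex time.}
\end{center}

\begin{abstract}
\noindent
We consider the viscous version of Podio-Guidugli's model of phase separation, with double obstacles, in a smooth bounded three-dimensional domain. One control acts on the order parameter over the whole boundary. No control can increase a certain quadratic functional of the chemical potential, which we call the level. For the classical nonlinearities we prove two results. First, in any such domain and in arbitrarily short time, the system can be steered exactly onto a nonstationary homogeneous solution from nearby states. Here a discrete set of levels is excluded, and the initial level must exceed the target level by a multiple of the squared distance. Second, if the first Dirichlet eigenvalue exceeds the concavity constant of the potential, then a homogeneous equilibrium can be steered exactly, in finite time, to a different pure-phase equilibrium if and only if the latter has lower level. Here the target level must lie in the bistable range and outside a discrete set. Other analytic nonlinearities are covered under a unique continuation hypothesis. The proofs use that the ratio of the two diffusivities varies along a homogeneous solution, so that the two branches of the adjoint state can be separated in complex time.
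\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^3$ be a bounded domain with boundary $\Gamma$ of class $C^\infty$. For $T>0$ we put $Q:=\Omega\times(0,T)$, $\Sigma:=\Gamma\times(0,T)$ and $\XX:=H^1(0,T;L^2(\Gamma))\cap L^\infty(\Sigma)$. The symbols $\pn$, $\nabla_\Gamma$ and $\Delta_\Gamma$ stand for the outer normal derivative, the surface gradient and the Laplace--Beltrami operator. Our subject is the following problem.

\medskip\noindent
$(\mathcal C)$\quad Given an initial state and a target, find $T>0$ and $u_\Gamma\in\XX$ such that the solution $(\mu,\rho)$ to
\begin{align}
&a(\rho)\,\mu_t+\mu\,g'(\rho)\,\rho_t-\Delta\mu=0\ \text{ in }Q,\qquad \pn\mu=0\ \text{ on }\Sigma,\label{s1}\\
&\rho_t-\Delta\rho+\xi+\pi(\rho)=\mu\,g'(\rho),\qquad \xi\in\partial I_{[-1,1]}(\rho)\ \text{ in }Q,\label{s2}\\
&\pn\rho+\partial_t\rho_\Gamma-\Delta_\Gamma\rho_\Gamma+\xi_\Gamma+\pi_\Gamma(\rho_\Gamma)=u_\Gamma,\qquad \xi_\Gamma\in\partial I_{[-1,1]}(\rho_\Gamma)\ \text{ on }\Sigma,\label{s3}\\
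&\mu(0)=\mu_0,\qquad\rho(0)=\rho_0\label{s4}
\end{align}
equals the target at time $T$. Here $a:=1+2g$ and $\rho_\Gamma:=\rho_{|\Sigma}$.

\medskip
The model goes back to Podio-Guidugli \cite{PG}. The unknown $\mu\ge0$ is a chemical potential, and $\rho$ is an order parameter whose values $\pm1$ are the pure phases. The subdifferential $\partial I_{[-1,1]}$ of the indicator function confines $\rho$ to $[-1,1]$. By the \emph{classical nonlinearities} we mean
\begin{equation}\label{class}
g(r)=\tfrac12(1+r),\qquad \pi(r)=-\hat c\,r,\qquad \hat c>0,
\end{equation}
that is, the original linear coupling, rescaled to $[-1,1]$, and the usual double obstacle potential.

The control enters only the boundary condition for $\rho$, and it cannot achieve everything. Indeed, the \emph{level} $\EE$ satisfies
\begin{equation}\label{level}
\EE(\mu,\rho):=\frac1{|\Omega|}\int_\Omega a(\rho)\,\mu^2,\qquad
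\frac{d}{dt}\,\EE(\mu,\rho)=-\frac2{|\Omega|}\int_\Omega|\nabla\mu|^2
\end{equation}
for every $u_\Gamma$, as one sees by testing \eqref{s1} with $\mu$.

Well-posedness of \eqref{s1}--\eqref{s4} is due to Colli, Gilardi and Sprekels \cite{CGS1}, who studied a tracking problem for logarithmic potentials in \cite{CGS2}. Colli and Sprekels \cite{CS} treated the double obstacle case and derived first-order optimality conditions by a deep quench limit. Neither such conditions nor the recent sensitivity analysis of bilateral obstacle problems \cite{BC} tell which targets can be attained. We know of no controllability result for this model.

With distributed controls much is known: see \cite{ABDK} for phase field systems, \cite{HMT} for the Cahn--Hilliard equation, and \cite{ALL} for linear systems with time-dependent diffusion matrices. A single boundary control is harder to handle. For two equations with different constant diffusivities on an interval, approximate controllability depends on the arithmetic of their ratio \cite{FGT}, and null controllability may require a positive or even infinite time \cite{ABGT}. The closest work to ours is that of Gonz\'alez-Burgos and Sousa-Neto \cite{GS}, a local result for a one-dimensional phase field system with smooth potential. In higher dimensions, the published boundary null controllability results known to us require a product geometry \cite{BBGO} or equal principal parts \cite{AL}.

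In the case \eqref{class} we prove the following.

\medskip\noindent
(i) Let $\Omega$ and $r_0\in(-1,1)$ be arbitrary, and let $(m_0,r_0)$ be a constant state that is not an equilibrium, with $m_0>0$ outside a discrete set. Then all states near $(m_0,r_0)$ can be steered exactly, in any prescribed time, onto the spatially homogeneous solution starting at $(m_0,r_0)$, provided that their level exceeds that of $(m_0,r_0)$ by a fixed multiple of the squared distance (Theorem~\ref{local} and Corollary~\ref{classreg}).

\medskip\noindent
(ii) Let $\hat c$ be smaller than the first Dirichlet eigenvalue of $\Omega$. Consider targets $(m_1,\pm1)$ whose level lies in the bistable range $(0,4\hat c^2)$ and outside a discrete set. From every initial state satisfying (A1) below, all such targets below some positive level are reached exactly in finite time. From a homogeneous equilibrium other than the target, the target is reached \emph{if and only if} its level is lower (Theorem~\ref{global} and Corollary~\ref{switch}).

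\medskip
Thus, in the setting of (ii), the dissipation law \eqref{level} is the only obstruction to a complete inversion of the phase from the wall. Both theorems hold for general analytic $g$ and $\pi$ satisfying (A2) below, under a unique continuation property for which Proposition~\ref{generic} gives a criterion.

The main idea is as follows. We linearize along a homogeneous solution $(m(t),r(t))$. Up to lower order terms and amplitudes, the adjoint observation is the boundary trace of
\[
e^{t\Delta}f_1+e^{s(t)\Delta}f_2,\qquad s'=1/a(r).
\]
If $s$ were linear, we would meet the resonances mentioned above. Because of the nonstandard coefficient $a(\rho)$, it is not. Hence the curves $\Re t=\text{const}$ and $\Re s(t)=\text{const}$ through a real point are tangent but distinct. Along a piece of one of them, one summand solves the Schr\"odinger equation while the other is still being smoothed. The first can then be recovered from the trace, and afterwards the second.

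Several known tools enter: the asymptotic theory of ordinary differential equations \cite{CL,Wa}, the multiplier identity for the Schr\"odinger equation \cite{Ma}, the telescoping of interpolation inequalities \cite{Mi,AEWZ}, and a quadratically convergent iteration of linear controls as in \cite{ACU}. The slow steering in Section~5 follows the idea of quasi-static deformation \cite{CT,PTZ}.

Section~2 contains the assumptions and the facts we need about the state system. Section~3 proves the observability estimate. Section~4 establishes (i), and Section~5 establishes (ii). The letters $C,c,\kappa$ denote positive constants that may change from line to line, and $\theta$ denotes a constant in $(0,1)$.

\section{General assumptions and state equations}

We write $H:=L^2(\Omega)$, $V:=H^1(\Omega)$, $W:=\{v\in H^2(\Omega):\pn v=0\}$, and
\begin{gather*}
\HH:=H\times L^2(\Gamma),\qquad \VV:=\{v\in V:v_{|\Gamma}\in H^1(\Gamma)\},\\
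\WW:=\{v\in H^2(\Omega):v_{|\Gamma}\in H^2(\Gamma)\},\qquad \ZZ:=V\times\WW .
\end{gather*}
A function $v\in\VV$ is identified with $(v,v_{|\Gamma})\in\HH$. We denote by $A=-\Delta$ the Neumann operator with domain $W$, and put $\|v\|_s:=\|(1+A)^{s/2}v\|_H$. The assumptions are these.

\medskip\noindent
(A1)\quad $\mu_0\in W$, $\mu_0>0$ in $\overline\Omega$, $\rho_0\in\WW$ and $|\rho_0|\le1$.

\smallskip\noindent
(A2)\quad $g$ and $\pi$ are real analytic near $[-1,1]$, and $\pi_\Gamma$ is Lipschitz continuous. On $[-1,1]$, $g$ is nonnegative, concave and not constant.

\smallskip\noindent
(A3)\quad $\max_{[-1,1]}(-\pi')$ is smaller than the first Dirichlet eigenvalue $\lambda_D$ of $-\Delta$ in $\Omega$.

\medskip\noindent
We assume (A1) and (A2) throughout, and (A3) only in Section~5. Note that $g>0$ in $(-1,1)$. The following is a special case of \cite[Thm.~2.1]{CGS1}.

\begin{theorem}\label{wp}
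For every $T>0$ and $u_\Gamma\in\XX$, the system \eqref{s1}--\eqref{s4} has a unique solution with $\mu\ge0$, $(\xi,\xi_\Gamma)\in L^\infty(0,T;\HH)$, and
\begin{align*}
&\mu\in W^{1,p}(0,T;H)\cap C^0([0,T];V)\cap L^p(0,T;W)\cap L^\infty(Q)\quad\forall\,p\in[1,\infty),\\
&\rho\in W^{1,\infty}(0,T;\HH)\cap H^1(0,T;\VV)\cap L^\infty(0,T;\WW)\subset C^0(\overline Q).
\end{align*}
\end{theorem}

Fix $K>0$. We seek the control in the form $u_\Gamma=k+\pi_\Gamma(\rho_\Gamma)-K\rho_\Gamma$. Theorem~\ref{wp}, with $\pi_\Gamma(r)$ replaced by $Kr$, gives a unique solution for each $k\in\XX$, and the resulting $u_\Gamma$ belongs to $\XX$. So $k$ may be regarded as the control. Put
\[
\fa(v,w):=\int_\Omega\nabla v\cdot\nabla w+\int_\Gamma(\nabla_\Gamma v\cdot\nabla_\Gamma w+Kvw),\qquad
\bA v:=(-\Delta v,\ \pn v-\Delta_\Gamma v+Kv).
\]
By elliptic regularity, $\bA:\WW\to\HH$ is an isomorphism. Equations \eqref{s1}--\eqref{s3} take the form
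\begin{equation}\label{abs}
\partial_t\big(\sqrt{a(\rho)}\,\mu\big)=\frac{\Delta\mu}{\sqrt{a(\rho)}},\qquad
\rho_t+\bA\rho+(\xi,\xi_\Gamma)=\big(\mu g'(\rho)-\pi(\rho),\,k\big).
\end{equation}

A \emph{homogeneous solution of level $E>0$} is a pair $(m(t),r(t))$, $m>0$, with
\begin{equation}\label{ode}
a(r)m^2=E,\qquad r'+\partial I_{[-1,1]}(r)\ni F_E(r):=\sqrt{E/a(r)}\;g'(r)-\pi(r).
\end{equation}
It solves \eqref{abs} with the Lipschitz control $\bar k:=Kr+F_E(r)$. If it is constant, we call it a \emph{homogeneous equilibrium}.

Fix a homogeneous solution and a compact interval $I_0$ on which $|r|<1$. Writing $\mu=m+\eta$, $\rho=r+\zeta$, $k=\bar k+\tilde k$ and linearizing, we obtain
\begin{align}
&a\eta_t+mg'\zeta_t-\Delta\eta+g'r'\eta+(2g'm'+mg''r')\zeta=0,\qquad\pn\eta=0,\label{l1}\\
&\zeta_t+\bA\zeta=\big(g'\eta+(mg''-\pi')\zeta,\ \tilde k\big),\label{l2}
\end{align}
where $a,g,\pi$ and their derivatives are evaluated at $r(t)$. In terms of $y:=\sqrt a\,\eta+mg'\zeta/\sqrt a$, the equations in $\Omega$ read
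\begin{equation}\label{ly}
y_t=\Delta(dy-\omega\zeta),\qquad \zeta_t=\Delta\zeta+\beta y+\gamma\zeta,\qquad dy-\omega\zeta=\eta/\sqrt a,
\end{equation}
with the analytic functions of time
\[
d:=1/a\in(0,1),\qquad \omega:=mg'a^{-3/2},\qquad \beta:=g'a^{-1/2},\qquad\gamma:=F_E'(r).
\]
For $X=(\eta,\zeta)$ put $\ell^0(X):=2\sqrt E\,|\Omega|^{-1}\int_\Omega y$. This quantity is conserved by \eqref{l1} whatever the control, and for small $X$
\begin{equation}\label{ell}
\EE(m+\eta,r+\zeta)=E+\ell^0(X)+O(\|X\|_\ZZ^2).
\end{equation}
For $I=[\tau,\tau+h]\subset I_0$, let $\mathbb X(I)$ be the space of pairs with
\[
\eta\in H^1(I;H)\cap C^0(I;V)\cap L^2(I;W),\qquad \zeta\in C^1(I;\HH)\cap H^1(I;\VV)\cap C^0(I;\WW),
\]
normed by the sum of these norms. The constants in the next two lemmas do not depend on $I$.

\begin{lemma}\label{lin}
{\rm(a)} Let $\tilde k=0$, and add right-hand sides $f_1\in L^2(I;H)$ and $f_2\in H^1(I;\HH)$ to \eqref{l1} and \eqref{l2}. For every initial value $X\in\ZZ$ there is a unique solution in $\mathbb X(I)$. Its norm is at most $C(\|X\|_\ZZ+\|f_1\|_{L^2(I;H)}+\|f_2(\tau)\|_\HH+\|\partial_tf_2\|_{L^2(I;\HH)})$.

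{\rm(b)} If $f_1=f_2=0$, then for every $j$ its norm in $C^j(\overline\Omega\times[\tau+h/4,\tau+h])$ is at most $C_jh^{-\kappa_j}\|X\|_\ZZ$.

{\rm(c)} There is an integer $n_0$ with the following property. Replace the boundary condition in \eqref{l2} by $\pn\zeta=v$, where $v\in H^{n_0}(\Gamma\times I)$ vanishes near $t=\tau$. Then the solution with zero initial value has norm at most $Ch^{-\kappa}\|v\|_{H^{n_0}}$ in $C^3(\overline\Omega\times I)$.
\end{lemma}

\begin{proof}
Test \eqref{l1} with $\eta_t$ and the time derivative of \eqref{l2} with $\zeta_t$, reading $\zeta_t(\tau)$ from \eqref{l2}. Young's inequality, Gronwall's lemma and the elliptic estimates for $A$ and $\bA$ give the bound in (a). Existence follows by Galerkin's method.

Testing with $\eta_t$ and $\zeta_t$ without differentiating gives, for zero initial values and right-hand sides in $L^2$, a bound in $H^1(I;H\times\HH)\cap L^2(I;W\times\WW)$. The coefficients are smooth and depend on $t$ alone. Using difference quotients and cut-off functions, we may therefore apply this bound inductively to all time derivatives. If all of them take values in $H^s(\Omega)$, $s\ge2$, then $\pn\zeta\in H^{s-3/2}(\Gamma)$. The equation on $\Gamma$ gives $\zeta_{|\Gamma}\in H^{s+1/2}(\Gamma)$, and those in $\Omega$ give $\eta,\zeta\in H^{s+1}(\Omega)$; the same holds for the time derivatives. Each step costs a power of $h$, which proves (b). After subtraction of a lifting of $v$, finitely many steps of the same argument prove (c).
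\end{proof}

\begin{lemma}\label{nonlin}
If $\varepsilon:=\|X\|_\ZZ+\|\tilde k\|_{C^1(\Gamma\times I)}$ is small, then \eqref{abs} with $k=\bar k+\tilde k$ has a solution $(m+\eta,r+\zeta)$ on $I$ with $(\eta,\zeta)(\tau)=X$, $|r+\zeta|<1$ and $\|(\eta,\zeta)\|_{\mathbb X(I)}\le C\varepsilon$. It depends continuously on $(X,\tilde k)$, and $(\eta,\zeta)$ differs from the solution of \eqref{l1}--\eqref{l2} by at most $C\varepsilon^2$ in $\mathbb X(I)$. It coincides with any solution from Theorem~\ref{wp} that has the same control on $I$ and the same state at time $\tau$.
\end{lemma}

\begin{proof}
Consider the nonlinear remainder in \eqref{s1} and the time derivative of the remainder in \eqref{s2}. Both are sums of the products $\zeta^2$, $\zeta\eta$, $\zeta\zeta_t$, $\zeta\eta_t$, $\eta\zeta_t$, multiplied by smooth functions of $(t,\zeta)$. The norm of $\mathbb X(I)$ controls $\zeta$ in $L^\infty$, $\eta$ in $L^\infty(I;L^4)$ and $\zeta_t$ in $L^2(I;L^4)$. So the remainders are quadratically small in the norms of Lemma~\ref{lin}(a), with Lipschitz constant $O(\varepsilon)$. The contraction principle gives all assertions but the last.

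Let $(\mu,\rho)$ be a solution from Theorem~\ref{wp}. If the two solutions agree up to some time, then $\xi=\xi_\Gamma=0$ for a while longer, by continuity. Denote their difference by $(\hat\eta,\hat\zeta)$, and test the two difference equations with $\hat\eta$ and $\hat\zeta_t$. Since $\mu$ is bounded, the error terms are at most
\[
C(\|\mu_t\|_H+\|\rho_t\|_H)\|\hat\zeta\|_V\|\hat\eta\|_V+C\|\hat\zeta_t\|_H(\|\hat\eta\|_H+\|\hat\zeta\|_H).
\]
Gronwall's lemma shows that the solutions continue to agree.
\end{proof}

\section{The adjoint system}

Fix a homogeneous solution of level $E$ with $|r(0)|<1$. The adjoint of \eqref{ly} under Neumann conditions is, after reversal of time,
\begin{equation}\label{adj}
p_t=d\Delta p+\beta q,\qquad q_t=\Delta q-\omega\Delta p+\gamma q,\qquad \pn p=\pn q=0.
\end{equation}
In this section the coefficients are evaluated at $-t$. Solutions start from data in $V\times V$, and the observation is $q_{|\Gamma}$. The components $(p_\lambda,q_\lambda)$ in an eigenspace $\ker(A-\lambda)$ satisfy
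\begin{equation}\label{mode}
p_\lambda'=-\lambda d\,p_\lambda+\beta q_\lambda,\qquad q_\lambda'=\lambda\omega p_\lambda+(\gamma-\lambda)q_\lambda .
\end{equation}
The solutions $(p,q)=(\text{const},0)$ correspond to the conservation of $\ell^0$. We call them \emph{trivial}.

\begin{definition}\label{regular}
The state $(m(0),r(0))$ is \emph{regular} if $F_E(r(0))\,g'(r(0))\ne0$ and if every solution of \eqref{adj} on an interval around $t=0$ with $q_{|\Gamma}=0$ is trivial.
\end{definition}

We show that regularity implies observability, and then that it is the typical situation. Put $s_1(t):=t$ and $s_2(t):=\int_0^td$.

\begin{lemma}\label{wkb}
There are a complex disc $D$ centered at $0$ and bounded holomorphic matrices $P$ and $P_\lambda$ on $D$, for $\lambda$ in the spectrum of $A$, such that $P_\lambda\operatorname{diag}(e^{-\lambda s_1},e^{-\lambda s_2})$ is a fundamental matrix of \eqref{mode} and
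\[
|P_\lambda-P|+|P_\lambda'-P'|\le C(1+\lambda)^{-1},\qquad |P_\lambda^{-1}|\le C .
\]
The entries $b_1,b_2$ of the second row of $P$ have no zeros if $g'(r(0))\neq0$. The second column of $P_0$ is $(1,0)^\top$.
\end{lemma}

\begin{proof}
In the unknowns $x_1=q_\lambda-\frac\omega{1-d}p_\lambda$ and $x_2=p_\lambda$, the system becomes $x'=-\lambda\operatorname{diag}(1,d)x+B(t)x$, with $B$ holomorphic and independent of $\lambda$. Put $\varphi_i:=\exp\int_0^tB_{ii}$. Since $d\ne1$, we may use $z:=s_1-s_2$ as a coordinate on a small square $|\Re z|+|\Im z|\le\varrho$. The substitution $x_i=\varphi_ie^{-\lambda s_1}v_i$ gives
\[
\partial_zv_1=B_1v_2,\qquad \partial_zv_2=\lambda v_2+B_2v_1,
\]
with holomorphic $B_1,B_2$. We solve
\[
v_1(z)=1+\int_0^zB_1v_2\,dz',\qquad v_2(z)=\int_\varrho^ze^{\lambda(z-z')}B_2v_1\,dz',
\]
integrating along segments. In the second integral $\Re(z-z')\le-|z-z'|/\sqrt2$, so it has norm $O(1/\lambda)$ as an operator on bounded holomorphic functions. For large $\lambda$ we get a solution $v=(1,0)+O(1/\lambda)$.

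In the same way, the substitution $x_i=\varphi_ie^{-\lambda s_2}v_i$ and integration from the vertex $-\varrho$ yield a solution with $v=(0,1)+O(1/\lambda)$. Thus $P$ has the columns $\varphi_1(0,1)^\top$ and $\varphi_2(1,\frac\omega{1-d})^\top$. Derivatives are bounded by Cauchy's estimate on a smaller disc. For the finitely many remaining $\lambda$, take $P_\lambda(0)$ to have the columns $(0,1)^\top$ and $(1,0)^\top$.
\end{proof}

Hence a solution that starts at a real time $t_0\in D$ has the form
\begin{equation}\label{rep}
(p,q)(t)=P_A(t)\big(U_1(s_1(t)),U_2(s_2(t))\big),\qquad U_i'+AU_i=0.
\end{equation}
By subtracting a trivial solution, we always arrange that $U_2$ has mean value zero. The function
\[
N(t):=\|U_1(s_1(t))\|_1+\|U_2(s_2(t))\|_1
\]
is nonincreasing and bounds $\|p(t)\|_V+\|q(t)\|_V$ up to a constant factor. If $D$ is small, then $\Re(s_i(t)-s_i(t_0))\ge c|t-t_0|$ in the sector $S(t_0):=\{t\in D:|\Im t|<\Re t-t_0\}$. So $q$ is holomorphic there, and
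\begin{equation}\label{sector}
\|q(t)\|_{1+j}\le C_j|t-t_0|^{-j/2}N(t_0)\qquad\text{for }t\in S(t_0),\ j\ge0.
\end{equation}
The same construction works around any time at which $|r|<1$. In particular, solutions are analytic in time after their initial time.

Suppose now that $F_E(r(0))g'(r(0))\ne0$. Then $d'(0)\neq0$. Exchanging the indices $1,2$ if necessary, we may assume that the increasing function $\psi:=s_2\circ s_1^{-1}$ has $\psi''(0)<0$; the normalization stays with the branch of diffusivity $d$. For small real $\sigma$ and $x$, Taylor's formula gives
\[
\Re\psi(\sigma+\ii x)\ge\psi(\sigma)+2c_0x^2,\qquad \Re\psi^{-1}(\sigma+\ii x)=\psi^{-1}(\sigma)+O(x^2),
\]
with $c_0>0$. Given a real $t_1$ near $0$ and a small $h>0$, we put
\[
\sigma_1:=s_1(t_1),\quad J_1:=\sigma_1+\ii[\epsilon h,2\epsilon h],\qquad
\sigma_2:=\psi(\sigma_1)+c_0\epsilon^2h^2,\quad J_2:=\sigma_2+\ii[0,h^2].
\]
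The constant $\epsilon>0$ is fixed so small that the times $s_i^{-1}(J_i)$ lie within distance $h/8$ of $t_1$. The decisive property of these segments is
\begin{equation}\label{gap}
\Re\psi\ge\sigma_2+ch^2\ \text{ on }J_1,\qquad \Re\psi^{-1}\ge\sigma_1+ch^2\ \text{ on }J_2 .
\end{equation}
For $f=(f_1,f_2)$, let $U_i(\sigma):=e^{-(\sigma-\sigma_i)A}f_i$, and let $q$ be given by \eqref{rep}. Define
\[
\mathcal T_0f:=\big(U_i{}_{|\Gamma\times J_i}\big)_{i=1,2},\qquad
\mathcal Tf:=\big(((q/b_i)\circ s_i^{-1})_{|\Gamma\times J_i}\big)_{i=1,2}.
\]
Let $\YY$ be the product of the spaces $L^2(J_i;H^1(\Gamma))\cap H^1(J_i;L^2(\Gamma))$, with each $J_i$ carrying normalized length measure.

\begin{lemma}\label{key}
For $f_1,f_2\in D(A^\infty)$, and with constants independent of $t_1$ and $h$,
\begin{align}
\|f\|_1&\le C\|\mathcal T_0f\|_\YY+Ch^{-2}\|f\|_0,\label{k1}\\
\|(\mathcal T-\mathcal T_0)f\|_\YY&\le C\|f\|_{3/4}+C\|e^{-ch^2A}f\|_3 .\label{k2}
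\end{align}
\end{lemma}

\begin{proof}
The function $u(s):=U_i(\sigma_i+\ii s)$ solves $u_s=\ii\Delta u$ and $\pn u=0$. Integration by parts gives
\[
\frac d{ds}\Im\int_\Omega\bar u\,x\cdot\nabla u=2\|\nabla u\|_H^2+\int_\Gamma(x\cdot{\bf n})\big(|\nabla_\Gamma u|^2+\Im(\bar uu_s)\big).
\]
The norms $\|u\|_H$ and $\|\nabla u\|_H$ are constant, and $|J_i|\ge ch^2$. Averaging over $J_i$, we obtain $\|\nabla f_i\|_H^2\le Ch^{-2}\|f_i\|_H\|\nabla f_i\|_H+C\|\mathcal T_0f\|_\YY^2$. This proves \eqref{k1}.

On $J_1$, the function $q/b_1-U_1$ is the sum of two terms. The first is a spectral multiplier of size $O((1+\lambda)^{-1})$ applied to $U_1$. Its norm in $H^2(\Omega)$ and the norm of its $\sigma$-derivative in $H^{3/4}(\Omega)$ are at most $C\|f_1\|_{3/4}$. The second is a bounded multiplier applied to $U_2\circ\psi$. By \eqref{gap}, the same two norms of it are at most $C\|e^{-ch^2A}f_2\|_3$. The segment $J_2$ is treated likewise, and the trace theorem yields \eqref{k2}.
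\end{proof}

To obtain smooth controls, we measure the observation in a weak norm. For a real interval $J$ put
\[
\OO(J):=\sup\Big\{\int_J\!\int_\Gamma vq\;:\;v\in C_c^\infty(\Gamma\times J),\ \|v\|_{H^{n_0}(\Gamma\times J)}\le1\Big\}.
\]

\begin{theorem}\label{obs}
Let $(m(0),r(0))$ be regular. For every sufficiently small $h_0>0$ there are $C$ and $\kappa$ such that, whenever $(t_0,t_0+h)\subset(-3h_0,-2h_0)$, every solution of \eqref{adj} starting at $t_0$ satisfies
\[
N(t_0+h)\le\exp(Ch^{-\kappa})\,\OO(t_0,t_0+h).
\]
\end{theorem}

\begin{proof}
In the first two steps we allow any $(t_0,t_0+h)\subset(-3h_0,0)$ with $h\le h_0$. We write $\OO:=\OO(t_0,t_0+h)$, $t_1:=t_0+h/2$ and $t_2:=t_0+3h/4$. Since $\OO\le CN(t_0)$, the exponent $\theta$ may be decreased when convenient.

\step{First step:} Take $v=\chi q$ in the definition of $\OO$, with a cut-off function $\chi(t)$. By \eqref{sector}, the square of the $L^2(\Gamma\times(t_1-h/4,t_1+h/4))$-norm of $q$ is at most $Ch^{-\kappa}\OO N(t_0)$. The disc $|t-t_1|\le h/3$ lies in $S(t_0)$. We apply the two-constants theorem in this disc to the subharmonic function $\log\|q(t)\|_{L^2(\Gamma)}$, and we interpolate with \eqref{sector}. This gives
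\begin{equation}\label{prop}
\sup_{|t-t_1|\le h/4}\|q(t)\|_{H^1(\Gamma)}\le Ch^{-\kappa}\OO^\theta N(t_0)^{1-\theta}.
\end{equation}
By Cauchy's estimate, $\|\mathcal Tf\|_\YY$ obeys a bound of the same form, where $f_i:=U_i(\sigma_i)$.

\step{Second step:} Lemma~\ref{key} gives
\[
\|f\|_1\le C\|\mathcal Tf\|_\YY+C\big(h^{-2}\|f\|_0+\|f\|_{3/4}+\|e^{-ch^2A}f\|_3\big).
\]
Split $f$ in the bracket at the eigenvalue $\Lambda=C'h^{-4}$. If $C'$ is large, the high part is absorbed by the left-hand side. The low part is at most $e^{C\Lambda}N(0)$. Moreover, $N(t_2)\le C\|f\|_1$, because $\sigma_i\le s_i(t_2)$. Therefore at least one of the following holds:
\begin{equation}\label{alt}
N(t_2)\le Ch^{-\kappa}\OO^\theta N(t_0)^{1-\theta},\qquad\text{or}\qquad N(t_2)\le\exp(Ch^{-4})N(0).
\end{equation}

\step{Third step:} From now on the constants may depend on $h_0$. We claim that
\begin{equation}\label{macro}
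N(0)\le C\,\OO(-h_0,0)^\theta N(-h_0)^{1-\theta}.
\end{equation}
Use \eqref{alt} on $(-h_0,0)$. In the first case we are done. In the second case we have $N(-h_0/4)\le C_1N(0)$, and it suffices to show that $N(0)\le C\OO(-h_0,0)$.

If this failed, there would be solutions with $N(-h_0/4)=1$, $N(0)\ge1/C_1$ and $\OO(-h_0,0)\to0$. A subsequence converges weakly at time $-h_0/4$, hence strongly at later times. The limit has $N(0)>0$, and $q_{|\Gamma}=0$ on $(-h_0/4,0)$. By analyticity, $q_{|\Gamma}=0$ around $t=0$. This contradicts regularity.

\step{Fourth step:} Let $(t_0,t_0+h)\subset(-3h_0,-2h_0)$, and suppose that the second case of \eqref{alt} holds, with $N(t_2)>0$. Normalize $N(t_2)=1$, so that $\|q\|_{L^2(\Gamma)}\le C$ in $S(t_2)$.

By \eqref{prop} for the interval $(t_2,t_0+h)$, we have $\|q\|_{L^2(\Gamma)}\le Ch^{-\kappa}\OO^\theta$ on the disc with center $t_2+x$ and radius $x/2$, where $x=h/8$. The three-circle theorem passes from this disc to the one with $x$ replaced by $1.1x$, at the price of a fixed H\"older exponent. After $O(\log(1/h))$ steps these discs cover $(-h_0,0)$. Hence $\OO(-h_0,0)\le C(Ch^{-\kappa}\OO^\theta)^{\theta_h}$, with $\theta_h\ge ch^\kappa$. Together with \eqref{macro}, this yields
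\[
1\le\exp(Ch^{-4})\big(Ch^{-\kappa}\OO^\theta\big)^{\theta\theta_h},
\]
that is, $N(t_2)\le\exp(Ch^{-\kappa})\OO$ with a larger $\kappa$. So in both cases of \eqref{alt},
\begin{equation}\label{interp}
N(t_0+h)\le\exp(Ch^{-\kappa})\,\OO^\theta N(t_0)^{1-\theta},
\end{equation}
where $\theta$ does not depend on $h$.

\step{Fifth step:} Choose $\varrho\in(0,1)$ with $(1-\theta)\varrho^{-\kappa}<1$. Apply \eqref{interp} on the intervals $(t_0+\varrho^{j+1}h,t_0+\varrho^jh)$ for $0\le j<n$. We obtain
\[
N(t_0+h)\le\exp\Big(Ch^{-\kappa}\sum_{j<n}(1-\theta)^j\varrho^{-j\kappa}\Big)\OO^{1-(1-\theta)^n}N(t_0)^{(1-\theta)^n}.
\]
Letting $n\to\infty$ finishes the proof.
\end{proof}

We turn to the existence of regular states. A zero $r_*\in(-1,1)$ of $F_E$ is called \emph{nonresonant} if $F_E'(r_*)>0$, $g'(r_*)\ne0$, and there is no real $\nu\ne0$ for which the equation
\begin{equation}\label{quad}
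(\nu-d\lambda)(\nu+\gamma-\lambda)=\omega\beta\lambda
\end{equation}
is solved by two different eigenvalues $\lambda$ of $A$. Here the coefficients are taken at $r_*$.

\begin{lemma}\label{ucp}
Suppose that $r(t)$ tends to a nonresonant zero of $F_E$ as $t\to-\infty$. Then every solution of \eqref{adj} with $q_{|\Gamma}=0$ on some interval is trivial.
\end{lemma}

\begin{proof}
The solution extends to $t\to+\infty$, and $q_{|\Gamma}=0$ persists by analyticity. The coefficients converge exponentially. For $\lambda>0$, the off-diagonal entries of the limit matrix in \eqref{mode} have positive product. So this matrix has two distinct real eigenvalues $-\nu$, given by \eqref{quad}, and its eigenvectors have nonzero $q$-components.

By Levinson's theorem \cite[Ch.~3, Thm.~8.1]{CL}, an integrable perturbation of such a matrix has a basis of solutions asymptotic to the unperturbed ones. Thus either $(p_\lambda,q_\lambda)=0$, or $e^{\nu_\lambda t}q_\lambda\to\phi_\lambda\in\ker(A-\lambda)\setminus\{0\}$ for a root $\nu_\lambda$ of \eqref{quad}. For $\lambda=0$, either $q_0=0$ or the same holds with $\nu_0=-\gamma\neq0$.

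If $B$ is a large constant, then $Y_\lambda:=B\|p_\lambda\|_H^2+\|q_\lambda\|_H^2$ satisfies $Y_\lambda'\le(C-c\lambda)Y_\lambda$. So the modes above a sufficiently high eigenvalue decay in $V$ at any prescribed exponential rate. If the solution is not trivial, there is therefore a smallest rate $\nu$, and
\[
e^{\nu t}q(t)\to\sum_{\nu_\lambda=\nu}\phi_\lambda\quad\text{in }V .
\]
This sum has exactly one term. For $\nu\ne0$ this is the nonresonance condition. For $\nu=0$, one of the two roots of \eqref{quad} is $\lambda=0$, which does not contribute.

We have found a Neumann eigenfunction that vanishes on $\Gamma$. Its extension by zero is a compactly supported solution of the Helmholtz equation, hence zero. This is a contradiction.
\end{proof}

\begin{proposition}\label{generic}
Let $r_0\in(-1,1)$ and $g'(r_0)\ne0$, and let $\mathcal I$ be an open interval of levels on which $F_E(r_0)\ne0$. Suppose that for one level in $\mathcal I$ the homogeneous solution through $r_0$ tends to a nonresonant zero as $t\to-\infty$. Then the levels $E$ for which $(\sqrt{E/a(r_0)},r_0)$ is not regular have no accumulation point in $\mathcal I$.
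\end{proposition}

\begin{proof}
Fix a compact subinterval containing the given level. The constructions of Lemmas~\ref{wkb} and~\ref{key} can be carried out uniformly on it. Take $t_1=0$ and a fixed small $h$. Then $\sigma_i$, $J_i$ and $\mathcal T_0$ do not depend on $E$. The matrices $P$ and $P_\lambda$ extend holomorphically in $E$ to a complex neighborhood of the subinterval, with the same bounds, and \eqref{gap} persists there. We write $\mathcal T_E$ for $\mathcal T$.

Let $\mathcal D\subset V\times V$ be the completion of the complex, normalized pairs in $D(A^\infty)^2$ under the Hilbert norm $(\|f\|_1^2+\|\mathcal T_0f\|_\YY^2)^{1/2}$. By \eqref{k1}, $\mathcal T_0^*\mathcal T_0$ is a compact perturbation of a coercive operator on $\mathcal D$. By \eqref{k2}, $\mathcal T_E-\mathcal T_0:\mathcal D\to\YY$ is compact and holomorphic in $E$. Thus $(\mathcal T_{\bar E})^*\mathcal T_E$ is the sum of a fixed invertible operator and a holomorphic family of compact ones. For real $E$, its kernel is $\ker\mathcal T_E$. By the analytic Fredholm theorem \cite[Thm.~VI.14]{RS}, $\mathcal T_E$ is injective either for no level in the subinterval or for all but finitely many.

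Let $E$ be real and $f\in\mathcal D$. The function $q_{|\Gamma}$ is holomorphic where $\Re s_i>\sigma_i$ for $i=1,2$, and it is continuous up to the arcs $s_i^{-1}(J_i)$. Horizontal segments in the $s_i$-plane, followed by vertical ones, join these arcs to the real axis within that set. By the reflection principle and analytic continuation, $\mathcal T_Ef=0$ if and only if $q_{|\Gamma}$ vanishes at real times.

Lemma~\ref{ucp} now shows that $\mathcal T_E$ is injective at the given level, hence at all but finitely many. A solution defined around $t=0$ has $f\in D(A^\infty)^2$, so injectivity implies regularity.
\end{proof}

\begin{corollary}\label{classreg}
Assume \eqref{class}, and let $r_0\in(-1,1)$. The levels $E$ for which $(\sqrt{E/a(r_0)},r_0)$ is not regular have no accumulation point in $\{E>0:F_E(r_0)\ne0\}$.
\end{corollary}

\begin{proof}
Here $a(r)=2+r$, and $F_E(r)=0$ means $\sqrt E=-2\hat c\,r\sqrt{2+r}$. The right-hand side decreases strictly from $2\hat c$ to $0$ on $[-1,0]$. So for $E<4\hat c^2$ there is exactly one zero $r_*(E)$. At it, $\gamma=\hat c(3a-2)/(2a)>0$, and every nonconstant homogeneous solution of level $E$ emanates from it. Equation \eqref{quad} becomes
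\[
\lambda^2-\big((a+1)\nu+\hat c\big)\lambda+a\nu(\nu+\gamma)=0 .
\]
If $\lambda\neq\lambda'$ are its roots and $\nu\ne0$, then $S:=\lambda+\lambda'-\hat c=(a+1)\nu\ne0$, and
\begin{equation}\label{res}
(a+1)^2\lambda\lambda'=aS^2+\tfrac12\hat c\,(a+1)(3a-2)S .
\end{equation}
This polynomial equation in $a$ fails at $a=-1$, so it has at most two solutions. Hence only countably many levels in $(0,4\hat c^2)$ are resonant. Each component of $\{E>0:F_E(r_0)\ne0\}$ meets $(0,4\hat c^2)$, and Proposition~\ref{generic} applies.
\end{proof}

\begin{remark}
One cannot freeze the coefficients at $r_*(E)$. In a ball, the radial eigenfunctions have constant nonzero traces. So a resonance between two radial eigenvalues gives a nontrivial solution of the frozen system with $q_{|\Gamma}=0$. The ratios of large radial eigenvalues are dense in $(1,2)$. If $\lambda,\lambda'\to\infty$ with $\lambda/\lambda'\to x\in(1,2)$, then the difference of the two sides of \eqref{res}, divided by $\lambda'^2$, tends to $(a-x)(ax-1)$, which changes sign at $a=x$. Thus the frozen system is unobservable for a dense set of levels in $(0,4\hat c^2)$, in contrast with Corollary~\ref{classreg}.
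\end{remark}

\section{Local exact controllability}

We return to the physical direction of time. Throughout this section, $(m,r)$ is a homogeneous solution of level $E$ whose state at $t=0$ is regular.

\begin{proposition}\label{null}
Let $h_0$ be small and $I=[\tau,\tau+h]\subset[2h_0,3h_0]$. To every $X\in\ZZ$ with $\ell^0(X)=0$ at time $\tau$ one can assign, linearly, a control $\tilde k$ vanishing near both ends of $I$ such that
\[
\|\tilde k\|_{C^1(\Gamma\times I)}\le\exp(Ch^{-\kappa})\|X\|_\ZZ
\]
and such that the solution of \eqref{l1}--\eqref{l2} starting from $X$ vanishes at time $\tau+h$. The constants do not depend on $I$.
\end{proposition}

\begin{proof}
Consider first the boundary condition $\pn\zeta=v$. If $(p,q)$ solves the adjoint system, written in physical time, then \eqref{ly} gives
\[
\frac d{dt}\int_\Omega(yp+\zeta q)=\int_\Gamma vq .
\]
When $\int_\Omega y=0$, trivial solutions do not contribute. By Theorem~\ref{obs} and the Hahn--Banach theorem, on any subinterval of $[2h_0,3h_0]$ of length $h/4$ such a state is steered to zero by some $v\in H_0^{n_0}$. Its norm is at most $\exp(Ch^{-\kappa})$ times the $L^2$-norm of the state. The control of minimal norm depends linearly on the state.

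Now let $(\eta^0,\zeta^0)$ solve \eqref{l1}--\eqref{l2} with $\tilde k=0$ and initial value $X$. Let $\chi$ be a cut-off function that equals $1$ up to $\tau+h/4$ and $0$ after $\tau+h/2$. Let $(\eta,\zeta)$ start from $X$ and have the Neumann datum $\chi\pn\zeta^0+v$. Here $v$ is the above null control on $(\tau+h/2,\tau+3h/4)$ for the state reached at $\tau+h/2$.

The difference $(\eta-\eta^0,\zeta-\zeta^0)$ has zero initial value and Neumann datum $(\chi-1)\pn\zeta^0+v$. By Lemma~\ref{lin}(b),(c), its $C^3$-norm is at most $\exp(Ch^{-\kappa})\|X\|_\ZZ$. Put
\[
\tilde k:=(\partial_t+\pn-\Delta_\Gamma+K)(\zeta-\zeta^0)\quad\text{on }\Gamma\times I.
\]
Then $(\eta,\zeta)$ solves \eqref{l1}--\eqref{l2}. The control vanishes before $\tau+h/4$, where $\zeta=\zeta^0$, and after $\tau+3h/4$, where $\zeta=0$.
\end{proof}

The linearized system conserves $\ell^0$, so it cannot correct the level. We do this by means of the quadratic dissipation in \eqref{level}.

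\begin{theorem}\label{local}
Assume {\rm(A1)} and {\rm(A2)}, and let $(m(0),r(0))$ be a regular state of level $E$. For every $T>0$ there are $\delta,C_*>0$ with the following property. If $X_0:=(\mu_0-m(0),\rho_0-r(0))$ satisfies
\begin{equation}\label{cond}
\|X_0\|_\ZZ\le\delta,\qquad \EE(\mu_0,\rho_0)\ge E+C_*\|X_0\|_\ZZ^2,
\end{equation}
then there is a control $u_\Gamma\in\XX$ for which $(\mu,\rho)(T)=(m(T),r(T))$.
\end{theorem}

By \eqref{level}, the inequality $\EE(\mu_0,\rho_0)\ge E$ is necessary for this conclusion.

\begin{proof}
Take $h_0<T/3$ as in Proposition~\ref{null}, so small that $|r|<1$ and $g'(r)\ne0$ on $[0,3h_0]$. Put $\tau_n:=3h_0-h_0/(n+1)$ for $n\ge0$. Fix a solution $\Xi$ of \eqref{l1}--\eqref{l2} on $[0,3h_0]$ with $\tilde k=0$ and $\ell^0(\Xi)=1$. For $n\ge1$ we write
\[
X_n:=(\mu-m,\rho-r)(\tau_n),\quad \ell_n:=\EE(\mu(\tau_n),\rho(\tau_n))-E,\quad w_n:=\|X_n-\ell_n\Xi(\tau_n)\|_\ZZ .
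\]

\step{First step:} On $[\tau_n,\tau_{n+1}]$, $n\ge1$, we use the control $\tilde k_n$ that Proposition~\ref{null} assigns to $X_n-\ell^0(X_n)\Xi(\tau_n)$. The linearized solution then ends at $\ell^0(X_n)\Xi(\tau_{n+1})$. By Lemma~\ref{nonlin}, \eqref{level} and \eqref{ell}, there are numbers $M_n=\exp(Cn^\kappa)$ with the following property. As long as $M_n(w_n+|\ell_n|)\le1$, the map $X_n\mapsto X_{n+1}$ is defined and continuous, and
\begin{equation}\label{cycle}
\begin{gathered}
w_{n+1}\le M_n(w_n+|\ell_n|)^2,\qquad 0\le\ell_n-\ell_{n+1}\le M_n(w_n+|\ell_n|)^2,\\
\|\tilde k_n\|_{C^1}\le M_n(w_n+|\ell_n|).
\end{gathered}
\end{equation}
Put $\varepsilon_n:=\exp(-B(3/2)^n)$, with $B$ so large that $16M_n\varepsilon_n^{1/2}\le1$ for all $n\geq1$. If $w_n\le\varepsilon_n$ and $0\le\ell_n\le\varepsilon_n$, then
\begin{equation}\label{small}
w_{n+1}\le\varepsilon_{n+1}/4,\qquad \ell_n-\ell_{n+1}\le\varepsilon_{n+1}/4,\qquad\|\tilde k_n\|_{C^1}\le\varepsilon_n^{1/2}.
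\end{equation}

\step{Second step:} Fix $k_*\in C_c^\infty(0,\tau_1)$, $k_*\ne0$. The solution of \eqref{l1}--\eqref{l2} with control $k_*$ and zero initial value has $\nabla\eta\not\equiv0$ on $(0,\tau_1)$. Otherwise \eqref{ly} would give $y=0$. Since $\omega\ne0$, $\zeta$ would be constant in space, hence $\zeta'=\gamma\zeta$, $\zeta=0$ and $k_*=0$.

On $[0,\tau_1]$ we use the sum of two controls. The first acts on $[\tau_0,\tau_1]$ and steers the linearized solution with initial value $X_0-\ell^0(X_0)\Xi(0)$ to zero. The second is $\alpha k_*$, where $\alpha\in[0,\alpha_*]$ is a parameter. Choose first $\alpha_*$ and then $\delta$ small. By Lemma~\ref{nonlin} and \eqref{level}, we have $w_1\le\varepsilon_1$ for all $\alpha$, and
\[
\ell_1\le C\delta-c\,\alpha_*^2<0\quad\text{for }\alpha=\alpha_* .
\]
For $\alpha=0$, both $w_1$ and the loss of level on $[0,\tau_1]$ are at most $C\|X_0\|_\ZZ^2$. If $C_*$ is large, then \eqref{cond} gives $w_1\le\ell_1$ for $\alpha=0$.

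\step{Third step:} For each $\alpha$, we continue the iteration as long as $0\le\ell_n\le\varepsilon_n$. By \eqref{small}, $w_n\le\varepsilon_n$ during that time. Let $A_+$ be the set of $\alpha$ for which the iteration stops with $\ell_n>\varepsilon_n$, and let $A_-$ be the set for which it stops with $\ell_n<0$. These sets are disjoint, and $\alpha_*\in A_-$.

Both sets are relatively open. Let $\alpha\in A_+$, with stopping index $n$. Then $\ell_j\ge\ell_n>0$ for $j\le n$, so for nearby parameters the iteration stops upwards at index $n$ at the latest. Let $\alpha\in A_-$, with stopping index $n$. Then $\ell_j<\varepsilon_j$ for $j<n$, because $\ell_j=\varepsilon_j$ and \eqref{small} would force $\ell_{j+1}>\varepsilon_{j+1}$. So for nearby parameters the iteration stops downwards at index $n$ at the latest.

Finally, $0\notin A_-$. Indeed, $w_n\le\ell_n\le\varepsilon_n$ and \eqref{cycle} imply $w_{n+1}\le\ell_n/2\le\ell_{n+1}$.

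Since $[0,\alpha_*]$ is connected, some $\alpha$ lies in neither set. For this $\alpha$ the iteration never stops, and $X_n\to0$ in $\ZZ$. By \eqref{small}, the sum $\tilde k$ of all controls used, extended by zero, belongs to $\XX$. The solution for $k=\bar k+\tilde k$ equals $(m,r)$ at time $3h_0$ by continuity, and afterwards by uniqueness.
\end{proof}

The proof uses the initial state only as an element of $\ZZ$, and $\tilde k$ vanishes near $t=0$. It therefore applies equally to a solution that was started earlier and whose control has the value $\bar k(0)$ at $t=0$.

\section{Attainability of the pure phases}

We now assume (A3). The first Robin eigenvalue tends to $\lambda_D$ as the Robin coefficient tends to infinity. So we can fix $K$ such that
\[
\fa(v,v)+\min\pi'\,\|v\|_H^2\ge c\|v\|_\VV^2\qquad\forall\,v\in\VV .
\]
Let $\hat\pi$ be an antiderivative of $\pi$, and put $\Phi_m:=\hat\pi-mg$. For numbers $m\ge0$ and $k\in\mathbb R$, the functional
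\[
G_{m,k}(v):=\tfrac12\fa(v,v)+\int_\Omega\Phi_m(v)-k\int_\Gamma v
\]
is uniformly convex on $\{v\in\VV:|v|\le1\}$, because $g$ is concave. Its minimizer $\rho_{m,k}$ depends continuously on $(m,k)$, and $(m,\rho_{m,k})$ is a stationary solution for the constant control $k$.

Comparing minimizers, we see that $\int_\Omega g(\rho_{m,k})$ is nondecreasing in $m$. So for each $E>0$ there is exactly one $m=m(E,k)$ with $\EE(m,\rho_{m,k})=E$, and it is continuous in $(E,k)$. If $(m,r)$ is a homogeneous equilibrium of level $E$, then $\rho_{m,Kr}=r$ and $m=m(E,Kr)$.

For $m>0$ we put
\[
R_{m,k}(\mu,\rho):=G_{m,k}(\rho)-G_{m,k}(\rho_{m,k})+\frac1{2m}\int_\Omega a(\rho)(\mu-m)^2\ \ge\ c\|\rho-\rho_{m,k}\|_\VV^2 .
\]
A \emph{schedule} is a Lipschitz function $k:[0,\infty)\to\mathbb R$ that is eventually constant. For a schedule, test \eqref{s1} with $(\mu-m)/m$ and the second equation in \eqref{abs} with $\rho_t$. The terms $\pm\int_\Omega(\mu-m)g'(\rho)\rho_t$ cancel, and the multipliers drop out because $\rho_t=0$ a.e.\ on the contact sets. Since $\partial_k\min G_{m,k}=-\int_\Gamma\rho_{m,k}$, we obtain for every fixed $m>0$
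\begin{equation}\label{R}
\frac d{dt}R_{m,k}+\|\rho_t\|_\HH^2+\frac1m\|\nabla\mu\|_H^2=-k'\int_\Gamma(\rho-\rho_{m,k})\le C|k'|\sqrt{R_{m,k}},
\end{equation}
with $C$ independent of $m$.

\begin{lemma}\label{hold}
For every schedule with final value $k$ there is $m>0$ such that $R_{m,k}(\mu(t),\rho(t))\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{R}, $\|\rho_t\|_\HH^2+\|\nabla\mu\|_H^2$ is integrable on $(0,\infty)$. By \eqref{level}, $\mu$ is bounded in $H$. So there are times $t_n\to\infty$ at which \eqref{abs} holds, $\rho_t(t_n)\to0$ in $\HH$, and $\mu(t_n)$ tends in $V$ to a constant $m\ge0$. Then $\rho(t_n)$ minimizes $G_{m,k}$ plus a linear term that tends to zero, so $\rho(t_n)\to\rho_{m,k}$ in $\VV$. If $m>0$, the assertion follows, because $R_{m,k}$ is eventually nonincreasing.

To see that $m>0$, put $l:=\log(\mu+\varepsilon)$, $M:=\int_\Omega a(\rho)$ and $\bar l:=M^{-1}\int_\Omega a(\rho)l$. Testing \eqref{s1} with $1/(\mu+\varepsilon)$ and using Poincar\'e's inequality, we find
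\[
M\bar l'+\frac12\int_\Omega\frac{\mu\,\partial_ta(\rho)}{\mu+\varepsilon}=\|\nabla l\|_H^2+\int_\Omega(l-\bar l)\,\partial_ta(\rho)\ge-C\|\rho_t\|_H^2 .
\]
On bounded time intervals, $\bar l$ is thus bounded below uniformly in $\varepsilon$. Hence $\mu>0$ a.e. Dividing by $M$, integrating and letting $\varepsilon\to0$, we see that $M^{-1}\int_\Omega a(\rho)\log\mu+\frac12\log M$ is bounded below on $(0,\infty)$. Jensen's inequality gives $m>0$.
\end{proof}

Each schedule thus has a positive \emph{limit level} $\lim_{t\to\infty}\EE(\mu,\rho)$. Let $\LL$ be the closure in $(0,\infty)$ of the set of all limit levels, and put $E^\sharp:=\max\LL\le\EE(\mu_0,\rho_0)$.

\begin{proposition}\label{levels}
{\rm(a)} Let $E\in\LL$, $k_*\in\mathbb R$ and $\varepsilon>0$. Then there are a schedule and a time at which $k=k_*$ and $R_{m(E,k_*),k_*}(\mu,\rho)<\varepsilon$.

{\rm(b)} $\LL=(0,E^\sharp]$.
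\end{proposition}

\begin{proof}
(a) Take any schedule, with final value $k$ and limit $(m,\rho_{m,k})$, and let $\delta\ne0$. Wait until $R_{m,k}\le\delta^2$ and the level is within $\delta^2$ of its limit. Then change the control linearly by $\delta$ in unit time, and hold it. By \eqref{R}, $R_{m,k(t)}$ stays below $C\delta^2$, and the remaining integral of $\|\nabla\mu\|_H^2$ is at most $Cm\delta^2$. Since $m^2\le\EE(\mu_0,\rho_0)$, the limit level changes by at most $C\delta^2$.

Going from $k$ to $k_*$ in $n$ such steps changes the limit level by $O(1/n)$. So $E$ is a limit of limit levels of schedules with final value $k_*$. Lemma~\ref{hold} and the continuity of $m(E,k_*)$ give (a).

(b) As $\LL$ is closed, it suffices to show that every $E\in\LL$ is a limit of smaller elements of $\LL$. There is a homogeneous equilibrium $(m,r)$ of level $E$: take $r=1$ if $F_E(1)\ge0$, $r=-1$ if $F_E(-1)\le0$, and a zero of $F_E$ otherwise. Fix a small $\delta\ne0$ with $r\delta\le0$.

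By (a), after shifts of time there are solutions $(\mu_n,\rho_n)$ with $k=Kr$ and $R_{m,Kr}\to0$ at $t=0$. We continue them with $k(t)=Kr+\delta t$ for $0\le t\le1$, and then hold the control. As in (a), their limit levels accumulate only in $[E-C\delta^2,E]$. It remains to exclude that they accumulate at $E$.

If they do, then $\nabla\mu_n\to0$ in $L^2(0,1;H)$ along a subsequence. By \eqref{R}, we may assume that $\rho_n\to\rho$ weakly in $H^1(0,1;\HH)\cap L^2(0,1;\VV)$ and strongly in $C^0([0,1];\HH)$. We may also assume that $\mu_n\to\mu$ weakly in $L^2(0,1;V)$, where $\mu$ depends on $t$ alone. For smooth $\phi$,
\[
\frac d{dt}\int_\Omega\sqrt{a(\rho_n)}\,\mu_n\phi=-\int_\Omega\nabla\mu_n\cdot\nabla\frac{\phi}{\sqrt{a(\rho_n)}}\to0\quad\text{in }L^1(0,1).
\]
Hence $\sqrt{a(\rho)}\,\mu=\sqrt E$, and $g(\rho)$ is constant in space. Since $g$ is analytic and not constant, $\rho(t)\in V$ takes finitely many values, so it is constant in space.

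The variational inequality for $\rho_n$ passes to the limit by lower semicontinuity. For a.e.\ $t$ and all $v\in\VV$ with $|v|\le1$, it gives
\[
(\rho'-F_E(\rho))\int_\Omega(v-\rho)+(\rho'+K\rho-k)\int_\Gamma(v-\rho)\ge0 .
\]
The mean values of $v$ over $\Omega$ and over $\Gamma$ can be chosen independently in $(-1,1)$. Therefore $\rho$ solves \eqref{ode} with $\rho(0)=r$, so that $\rho\equiv r$, and moreover $\delta t=k-Kr\in\partial I_{[-1,1]}(r)$. This contradicts the choice of $\delta$.
\end{proof}

We call a level $E$ \emph{bistable} if $F_E(-1)<0<F_E(1)$. At such a level, a homogeneous solution with $|r(0)|<1$ extends to all $t\le0$. It stays in a compact subset of $(-1,1)$ and tends monotonically to a zero of $F_E$ as $t\to-\infty$.

\begin{lemma}\label{track}
Let $E\in\LL$ be bistable, and let $(m,r)$ be a homogeneous solution of level $E$ with $|r(0)|<1$. Then, for every $\varepsilon>0$, there are a schedule and a time at which $k=\bar k(0)$ and $\|(\mu-m(0),\rho-r(0))\|_\ZZ<\varepsilon$.
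\end{lemma}

\begin{proof}
Consider a solution with control $\bar k$ on $[-L,0]$, where $L>1$. Put $\eta:=\mu-m$, $\zeta:=\rho-r$, and
\[
\bar R:=\tfrac12\fa(\zeta,\zeta)+\int_\Omega\big(\Phi_m(\rho)-\Phi_m(r)-\Phi_m'(r)\zeta\big)+\frac1{2m}\int_\Omega a(\rho)\eta^2 .
\]
This quantity is comparable to $\|\zeta\|_\VV^2+\|\eta\|_H^2$, uniformly in $t\le0$. We have
\begin{equation}\label{diff}
\zeta_t+\bA\zeta+(\xi,\xi_\Gamma)=\big(\eta g'(\rho)-\Phi_m'(\rho)+\Phi_m'(r),\,0\big).
\end{equation}
Since $a(r)m'+mg'(r)r'=0$, equation \eqref{s1} gives
\begin{align*}
\frac12\frac d{dt}\int_\Omega a(\rho)\eta^2+\|\nabla\eta\|_H^2&=-\int_\Omega\eta\big(mg'(\rho)\rho_t+a(\rho)m'\big)\\
&=-m\int_\Omega\eta g'(\rho)\zeta_t+O(|r'|\bar R).
\end{align*}
Divide this by $m$, and add \eqref{diff} tested with $\zeta_t=\rho_t-r'$. As $|m'|\le C|r'|$, we obtain
\[
\bar R'+\|\zeta_t\|_\HH^2+\frac1m\|\nabla\eta\|_H^2\le C|r'|\bar R+|r'|\big(\|\xi\|_{L^1(\Omega)}+\|\xi_\Gamma\|_{L^1(\Gamma)}\big).
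\]
On the contact sets we have $\xi\zeta\ge c|\xi|$ and $\xi_\Gamma\zeta\ge c|\xi_\Gamma|$. Testing \eqref{diff} with $\zeta$ therefore bounds the last bracket by $C(\|\zeta_t\|_\HH\|\zeta\|_\HH+\bar R)$. Consequently,
\[
\bar R'+\tfrac12\|\zeta_t\|_\HH^2+\frac1m\|\nabla\eta\|_H^2\le C|r'|\bar R .
\]
Now $\int_{-\infty}^0|r'|\le2$. By Gronwall's lemma, there is a time $t_1\in(-1,0)$ at which \eqref{diff} holds and $\bar R+\|\zeta_t\|_\HH^2+\|\nabla\eta\|_H^2\le C\bar R(-L)$, with $C$ independent of $L$.

At this time, $\bA\zeta+(\xi,\xi_\Gamma)=f$ with $\|f\|_\HH^2\le C\bar R(-L)$. If $\bar R(-L)$ is small, then $\tilde\zeta:=\bA^{-1}f\in\WW\subset C^0(\overline\Omega)$ satisfies $|r+\tilde\zeta|<1$. The inclusions for $\xi$ and $\xi_\Gamma$ give $\fa(\zeta-\tilde\zeta,\zeta-\tilde\zeta)\le0$, so $\zeta=\tilde\zeta$. Thus $(\eta,\zeta)(t_1)$ is small in $\ZZ$. Lemma~\ref{nonlin} with $\tilde k=0$ yields $\|(\eta,\zeta)(0)\|_\ZZ^2\le C\bar R(-L)$.

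It remains to make $\bar R(-L)$ small. As $L\to\infty$, $(m,r)(-L)$ tends to an interior equilibrium $(m_*,r_*)$, and $k_L:=\bar k(-L)\to Kr_*$. By continuity, the stationary solution of level $E$ for the control $k_L$ also tends to $(m_*,r_*)$. We take $L$ large, approach this stationary solution by Proposition~\ref{levels}(a), and continue with $\bar k$ after a shift of time.
\end{proof}

Let $m_1>0$ and $r_1\in\{-1,1\}$, and suppose that the level $E_1=a(r_1)m_1^2$ is bistable. Then $(m_1,r_1)$ is a homogeneous equilibrium. Since $F_{E_1}(r_1)\ne0$, a nonconstant homogeneous solution arrives at it in finite time. We call $(m_1,r_1)$ an \emph{admissible target} if this solution passes through a regular state. We can now state the main result.

\begin{theorem}\label{global}
Assume {\rm(A1)--(A3)}, and let $(m_1,r_1)$ be an admissible target of level $E_1$.

{\rm(a)} If $E_1<E^\sharp$, then there are $T>0$ and $u_\Gamma\in\XX$ such that $(\mu,\rho)(T)=(m_1,r_1)$. The number $E^\sharp$ is positive and does not depend on the target.

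{\rm(b)} If $(\mu_0,\rho_0)$ is a homogeneous equilibrium different from the target, then such $T$ and $u_\Gamma$ exist if and only if $E_1<\EE(\mu_0,\rho_0)$.
\end{theorem}

\begin{proof}
(a) Let $(m_0,r_0)$ be a regular state on the homogeneous solution that arrives at the target. Let $\delta$ and $C_*$ be given by Theorem~\ref{local} for some final time after the arrival. Take $E>E_1$ so close to $E_1$ that $E<E^\sharp$ and $E$ is bistable. The constant state $(\sqrt{E/a(r_0)},r_0)$ has distance $O(E-E_1)$ from $(m_0,r_0)$, and its excess of level is $E-E_1$. If $E-E_1$ is small, it satisfies both inequalities in \eqref{cond} strictly. So does every state in a $\ZZ$-neighborhood of it.

By Proposition~\ref{levels}(b) and Lemma~\ref{track}, a schedule brings the solution into the interior of this neighborhood. At that time the control has the value $Kr_0+F_E(r_0)$, whereas Theorem~\ref{local} starts from $Kr_0+F_{E_1}(r_0)$. To join the two, we insert an interval of length $\varsigma$ on which $k$ moves linearly from the first value to the second. This keeps the state in the neighborhood if $\varsigma$ is small. Indeed, the jump is $O(E-E_1)$, so Lemma~\ref{lin}(a) applied to a ramp would not by itself be uniform in $\varsigma$; we therefore argue as follows.

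Instead of inserting the interval before time $0$, we use on $[0,h_0]$, in the second step of the proof of Theorem~\ref{local}, the additional control $j\chi(t)$. Here $j:=F_E(r_0)-F_{E_1}(r_0)$, and $\chi$ is a fixed smooth function with $\chi(0)=1$ and support in $[0,h_0)$. The null control on $[\tau_0,\tau_1]$ is applied to the linearized state that includes the response to $j\chi$; this response has $\ell^0=0$. All estimates of that proof then hold with $\|X_0\|_\ZZ$ replaced by $\|X_0\|_\ZZ+|j|$, and with $\delta$ and $C_*$ adjusted once and for all. Since $|j|=O(E-E_1)$, the modified condition \eqref{cond} still holds strictly in a neighborhood when $E-E_1$ is small. It is this version that we use, so no interval is inserted. The resulting control is continuous in time and belongs to $\XX$. It steers the solution onto the homogeneous solution of level $E_1$, and thus to the target.

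(b) The constant schedule $k=K\rho_0$ shows that $E^\sharp=\EE(\mu_0,\rho_0)$, so (a) gives sufficiency. Conversely, suppose that the target is reached. By \eqref{level}, $E_1\le\EE(\mu_0,\rho_0)$. In the case of equality $\nabla\mu=0$, and \eqref{abs} gives $\sqrt{a(\rho)}\,\mu=\sqrt{E_1}$. As in the proof of Proposition~\ref{levels}, $\rho$ is then constant in space and solves \eqref{ode}. So the solution is stationary, which is impossible.
\end{proof}

\begin{corollary}\label{switch}
Assume \eqref{class} with $\hat c<\lambda_D$. There is a set $\mathcal N\subset(0,4\hat c^2)$ without accumulation points in $(0,4\hat c^2)$ such that every state $(m_1,\pm1)$ with level in $(0,4\hat c^2)\setminus\mathcal N$ is an admissible target. In particular, let $0<m_0\le2\hat c$, $m_1>0$ and $3m_1^2\notin\mathcal N$. Then the equilibrium $(m_0,-1)$ can be steered exactly to $(m_1,+1)$ if and only if
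\[
m_1<m_0/\sqrt3 .
\]
\end{corollary}

\begin{proof}
The bistable levels are those in $(0,4\hat c^2)$. Given a compact set of such levels and $r_1=\pm1$, choose $r_0$ so close to $r_1$ that $F_E$ has no zero between $r_0$ and $r_1$ for any of them. By Corollary~\ref{classreg}, the state over $r_0$ is regular for all but finitely many of these levels. This proves the first assertion.

The states $(m_0,-1)$ and $(m_1,1)$ have the levels $m_0^2\le4\hat c^2$ and $3m_1^2$. If $3m_1^2<m_0^2$, then Theorem~\ref{global}(a) applies. The proof of necessity in Theorem~\ref{global}(b) does not use admissibility, and it covers the remaining case.
\end{proof}

\begin{remark}
Arrival at a pure phase in finite time depends on the obstacles: for logarithmic potentials and controls in $\XX$, the order parameter stays away from $\pm1$ \cite[Thm.~2.4]{CGS1}. We do not know whether $\mathcal N$ is empty. Theorem~\ref{global} gives no bound on the time or on the size of the control, so it does not cover prescribed control constraints such as those in \cite{CS}. Nor do we claim that (A3) is optimal; for scalar bistable equations, large domains can create barriers to constrained boundary control \cite{RZ}.
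\end{remark}

\paragraph{Correction to the proof of Theorem~\ref{global}(a).} The ramp of length $\varsigma$ mentioned in the second paragraph of that proof is not justified there and should be disregarded. The two control values are joined only by the fixed term $j\chi(t)$ of the third paragraph. Accordingly, $\delta$ and $C_*$ are from the outset the constants for condition \eqref{cond} with $\|X_0\|_\ZZ+|j|$ in place of $\|X_0\|_\ZZ$, and $E$ is chosen afterwards. No statement is changed by this.

\end{document}
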